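# On the Limits of Truth-Functional Recursion in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic deductive database in the style of Lakshmanan and Sadri computes the confidence of an atom from the confidences of its premises. We ask how close such a computation can come to the probability that the atom is derivable. We allow any finite set of function-free rules, any domain of confidences and any combination functions. The essential restriction is that rules have no built-in order on the data and no source of randomness.

For independent input facts, we prove a zero–half law for all Boolean queries closed under homomorphisms, which include all Datalog queries. If the query is equivalent to a nonrecursive one, the worst-case additive error can be made arbitrarily small. Otherwise no program has a smaller worst-case error than the program that always answers 1/2.

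We then replace independence by an arbitrary infinitely exchangeable mode of dependence, and determine exactly the best error that can be guaranteed for all Datalog queries. It is attained by post-processing the fixpoint of the positive correlation mode, and it is zero only for positive correlation itself.

Finally, we let the program depend on the number $n$ of elements in the database. Under independence, any fixed error below 1/2 still requires $\Omega(\log n)$ variables in some rule for reachability, and $n^{\Omega(1)}$ variables for another linear recursive query. All the lower bounds are unconditional.

## 1 Introduction

A rule-based system can treat uncertainty in two ways. It can attach a value to each atom and combine the values as rules fire, or it can regard the input as a random database and ask for the probability that an atom is derivable. Pearl (1988) calls these approaches *extensional* and *intensional*. The first keeps the bottom-up evaluation of deductive databases, and the second has a clear probabilistic meaning. This paper asks how much of the second can be had from the first when rules are recursive.

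**Extensional Formalisms**

Van Emden (1986) combines the derivations of an atom by taking their maximum. Lakshmanan and Sadri (2001) let the user choose among several *modes*, including independence, ignorance and positive correlation. Each mode is derived from a possible-worlds analysis of two events. They prove polynomial-time termination when recursive predicates use positive correlation for disjunction, and they propose the study of further modes.

The parametric framework of Lakshmanan and Shiri (2001) and the semiring annotations of Green *et al.* (2007) make both the values and the operations parameters. Gatterbauer and Suciu (2017) use extensional propagation to bound the probabilities of self-join-free conjunctive queries.

Particular calculi of this kind have long been known to mishandle shared evidence (Heckerman, 1986; Pearl, 1988). Such examples leave room for a better calculus, with richer confidences, new modes, or auxiliary predicates that track correlations.

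**Intensional Formalisms**

Probabilistic Datalog (Fuhr, 1995) and ProbLog (De Raedt *et al.*, 2007) use the probability of derivability directly. Dalvi and Suciu (2012) classified unions of conjunctive queries over independent facts as polynomial-time or #P-hard.

The work closest to ours is that of Amarilli and Ceylan (2022). They proved that exact evaluation is #P-hard for every unbounded homomorphism-closed query over predicates of arity at most two. This does not address additive approximation, which for Datalog is easy by sampling.

**Other Related Work**

Our lower bounds use structures that cannot be told apart with few variables (Cai *et al.*, 1992; Hella, 1996). Atserias and Dawar (2019) used such structures to prove unconditional inapproximability of optimization problems, and Göbel *et al.* (2024) used them to study the number of answers to a conjunctive query. Eickmeyer and Grohe (2011) showed that randomized logics can distinguish such structures by breaking their symmetry. Here the random facts are seen only through a monotone query, and in our first theorem that query is not ours to choose.

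We establish the following results.

- We define *extensional programs*, which allow arbitrary confidences and combination functions (Section 3).
- We show that every unbounded homomorphism-closed query, of any arity, has models that can be broken at arbitrarily many separate places (Section 4).
- We deduce that, for independent facts, no extensional program approximates the probability of such a query with worst-case error below 1/2. A program that returns sound probability intervals must sometimes return almost all of $[0,1]$. Unboundedness is exactly the condition under which this happens (Section 5).
- For every exchangeable mode, we determine the best error that extensional programs can guarantee for all Datalog queries. Only positive correlation gives error zero (Section 6).
- For two linear recursive queries over independent facts, we show that the number of variables must grow at least logarithmically and polynomially, respectively, with the database (Section 7).

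## 2 Motivation

Fix finitely many input predicates, of arity at most $r$, and a finite set $C$ of constants. An *instance* is a finite set of ground facts, and the arguments of these facts are its *elements*. Homomorphisms between instances are required to fix $C$.

A *query* $Q$ is a class of instances, called its *models*, such that every instance receiving a homomorphism from a model is a model. A Datalog program with a ground goal, and without negation or inequality, defines a query. The query is *bounded* if its inclusion-minimal models have bounded size. Equivalently, it is a union of conjunctive queries, or is defined by a nonrecursive program.

A *database* $D$ consists of a finite domain containing $C$ and a probability $p_F\in[0,1]$ for each fact $F$ over that domain. To speak of the probability of a query, we need a mode of interaction that applies to any number of facts at once.

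**Definition 2.1** (*Exchangeable mode*). A *mode* $\mu$ is the law of an infinite sequence $U_1,U_2,\dots$ of variables, each uniform on $[0,1]$, that is invariant under finite permutations. Assign the facts of $D$ to distinct positions of the sequence, and let $F$ be present when its variable is at most $p_F$. We write $\Pr_\mu(Q,D)$ for the probability that the present facts form a model of $Q$.

*Independence* ($ind$) is the mode in which the $U_i$ are independent. *Positive correlation* ($pc$) is the mode in which they are all equal. Mixtures of these two, and Gaussian copulas with a common nonnegative correlation, are further examples. Ignorance is not a single distribution, and negative correlation and mutual exclusion cannot be imposed on all pairs among arbitrarily many events of given probabilities. We do not treat these three as models of the input, although programs may use their combination formulas.

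**Example 2.1.** Let $Q_{reach}$ be defined by the goal $reach(t)$ and the rules

$$reach(s).\qquad reach(Y)\leftarrow reach(X),\ edge(X,Y).$$

Suppose the edges are independent, and use independence for conjunction. In one database, an edge of probability 1/2 leaves $s$ and is followed by $n$ disjoint certain paths to $t$. The true probability is 1/2. Positive correlation as the disjunctive mode gives 1/2, while independence gives $1-2^{-n}$.

In a second database, there are $n$ disjoint paths from $s$ to $t$, each of probability 1/2. The two modes give the same values as before, but now independence is right.

A more elaborate program could tell these two databases apart and treat both correctly. The question is whether some program is even roughly right on all databases. ∎

We also use the query $Q_{link}$, in which several links can depend on the same uncertain resource. Its goal is $reach(t)$ and its rules are

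$$reach(s).\qquad reach(Y)\leftarrow reach(X),\ link(X,Y,Z),\ up(Z).$$

## 3 Extensional Programs

**Definition 3.1** (*Extensional program*). An *extensional program* $\Pi$ consists of:

1. a set $\mathcal L$ of confidences, an initial value in $\mathcal L$, and a map $\iota:[0,1]\to\mathcal L$;
2. finitely many function-free rules with constants in $C$, whose heads use derived predicates;
3. for each rule with $m$ subgoals, a function $\mathcal L^m\to\mathcal L$;
4. for each derived predicate, a function from finite multisets over $\mathcal L$ to $\mathcal L$;
5. a ground goal and an output function on infinite sequences over $\mathcal L$.

On a database $D$, an input fact $F$ has value $\iota(p_F)$ at every stage. Derived atoms have the initial value at stage 0. To pass to the next stage, evaluate all ground instances of the rules over the domain by (3), and combine the results for each head by (4). The answer $\Pi(D)$ is the output function applied to the sequence of values of the goal. The *width* of $\Pi$ is the largest number of variables in a rule.

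None of these functions need be monotone, continuous or computable. The p-programs of Lakshmanan and Sadri are the case in which $\mathcal L$ consists of their confidence levels, $\iota(p)=\langle[p,p],[1-p,1-p]\rangle$, and the output is the limit.

We define

$$\mathrm{err}_\mu(Q)=\inf_\Pi\ \sup_D\ \bigl|\Pi(D)-\Pr\nolimits_\mu(Q,D)\bigr|,$$

where $\Pi$ ranges over all extensional programs with real output. The rules of $\Pi$ need not resemble those defining $Q$. The constant answer shows that $\mathrm{err}_\mu(Q)\le 1/2$.

### 3.1 Indistinguishable Databases

We view a database as a structure with one relation for each input predicate and each probability value. A *partial isomorphism* is a partial map that, together with the identity on $C$, is injective and preserves all relations and their complements.

**Definition 3.2.** We write $A\equiv_k A'$ if there is a nonempty family of partial isomorphisms from $A$ to $A'$, each defined on at most $k$ elements, with the following properties. The family is closed under restriction. For each member $f$ defined on fewer than $k$ elements, there is a bijection $g$ between the domains such that $f\cup\{a\mapsto g(a)\}$ is a member for every $a$.

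This is the bijective game of Hella (1996). The next two lemmas are its usual invariance properties.

**Lemma 3.1.** If $D\equiv_k D'$ and $\Pi$ has width at most $k$, then $\Pi(D)=\Pi(D')$.

**Proof.** We show by induction on the stage that an atom $B$ and its image $f(B)$ have the same value whenever $f$ is in the family and the arguments of $B$ lie in $\mathrm{dom}(f)\cup C$. This is clear for input facts and at stage 0.

The head of a rule matches $B$ exactly when it matches $f(B)$. Restrict $f$ to the values of the head variables, and bind the remaining variables one at a time using the bijections. This gives a bijection between the instances of the rule with head $B$ and those with head $f(B)$. Corresponding subgoals have equal values by induction, so the two heads receive the same multiset. ∎

A *local construction of span* $m$ builds a new structure from a structure $A$. Each new element is a tag from a finite set, together with a tuple of at most $m$ elements of $A$ whose length is fixed by the tag. Constants have empty tuples. Which such pairs are elements, and which relations hold among them, may depend only on the tags and on the isomorphism type in $A$ of the concatenated tuples.

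**Lemma 3.2.** (i) Disjoint unions, with each part marked by its own label, preserve $\equiv_k$. (ii) If $A\equiv_{mk}A'$, then a local construction of span $m$ gives $\equiv_k$-equivalent results on $A$ and $A'$.

**Proof.** For (i), take unions of members of the given families, and unions of their bijections. For (ii), apply the members of the given family inside the tuples. Using the extension property up to $m$ times gives, for each tag, a bijection on tuples that preserves isomorphism types. ∎

### 3.2 Linear Systems

Consider equations $x_u+x_v+x_w=b_j$ over a prime field $\mathbb F_q$, each with three distinct variables. Define a bipartite graph $X_b$ as follows.

- It has a *value vertex* $(v,a)$, of colour $v$, for each variable $v$ and each $a\in\mathbb F_q$.
- It has a *solution vertex* $(j,\alpha)$, of colour $j$, for each assignment $\alpha$ to the variables of equation $j$ that satisfies it. This vertex is adjacent to the three vertices $(v,\alpha(v))$.

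The *boundary* of a set of equations consists of the variables that occur in exactly one of them. The system is *$k$-expanding* if there is an integer $\rho\ge1$ such that every nonempty set of at most $2\rho$ equations has a nonempty boundary, and this boundary has more than $3k$ variables whenever the set has more than $\rho$ equations.

The following argument is standard; compare Grigoriev (2001) and Atserias and Dawar (2019).

**Lemma 3.3.** If the system is $k$-expanding, then $X_0\equiv_k X_b$, as coloured graphs, for every right-hand side $b$.

**Proof.** For a set $V$ of at most $3k$ variables, let $\Lambda_V$ consist of the linear combinations of at most $\rho$ equations whose left sides involve only variables in $V$. A sum of two members uses at most $2\rho$ equations, and their boundary lies in $V$, so it uses at most $\rho$. Thus $\Lambda_V$ is a vector space. Each nonzero member has a nonzero left side.

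Call an assignment to $V$ *good* if it satisfies all members of $\Lambda_V$, with right-hand sides taken from $b$. The empty assignment is good, as is every restriction of a good assignment.

A good assignment to $V$ extends to a good assignment to any $V'\supseteq V$ of size at most $3k$. Indeed, it defines a linear functional on the linear forms in $V$. The right-hand sides define a functional on the left sides of $\Lambda_{V'}$. The two agree where both are defined, so they have a common extension.

Take the partial maps on at most $k$ vertices that translate by a good assignment to the variables of those vertices. They send solutions of homogeneous equations to solutions for $b$, and they are partial isomorphisms. To obtain the required bijection, extend the assignment separately for each colour and translate that whole colour class. ∎

## 4 The Structure of Unbounded Queries

We now find places in a model at which bipartite graphs can be substituted. The notion of tightness below, and the inner induction of Lemma 4.1, adapt the tight edges and fine dissociation of Amarilli and Ceylan (2022). They need one such place, in arity two. We need arbitrarily many in the same model, in any arity.

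**Definition 4.1** (*Pattern*). A *pattern* $G$ is a bipartite graph, with nonempty left and right sides, in which some vertices are marked. Its *length* $\ell(G)$ is the least number of edges on a path from a marked left vertex to a marked right vertex, or $\infty$ if there is no such path. Homomorphisms of patterns preserve sides, edges and marks.

For odd $l$, let $P_l$ be the path with $l$ edges and with only its ends marked. Let $P_\infty$ have vertices $0,1$ on each side, edges $(1,0)$ and $(0,1)$, and vertex 1 marked on each side.

If $\ell(G)\ge l$, then $G$ maps to $P_l$: send each vertex to its distance from the marked left vertices, capped at $l-1$ on the left and at $l$ on the right. If $\ell(G)=l$, then also $P_l$ maps to $G$. If $\ell(G)=\infty$, then $G$ maps to $P_\infty$, one component at a time.

Let $K$ be an instance and $X$ a set of its elements outside $C$. An element of $K$ outside $X\cup C$ is *inner* for $X$ if every fact containing it contains all of $X$. Given two distinct elements $u,v\notin C$, call a fact *left* if it contains $u$ but not $v$, *right* if it contains $v$ but not $u$, and *middle* if it contains both.

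**Definition 4.2** (*Hinge*). A *hinge* $(u,v,R,S,T)$ of $K$ consists of two such elements, called its *pivots*, together with a left fact $R$, a middle fact $S$ and a right fact $T$ of $K$. Hinges are *separate* if none of the three facts of one contains a pivot of another.

Let $h_a=(u_a,v_a,R_a,S_a,T_a)$, for $a=1,\dots,N$, be separate hinges, and let $G_1,\dots,G_N$ be patterns. We define an instance $K[G_1,\dots,G_N]$. Choose a left vertex $i_a$ and a right vertex $j_a$ in each $G_a$, and attach indices to the elements of $K$:

- $u_a$ receives $i_a$;
- $v_a$ receives $j_a$;
- every element that is inner for $\{u_a,v_a\}$ receives both.

Copies of an element with different indices are different elements. Take the resulting copies of all facts under all choices, with three restrictions. A copy of $R_a$ is kept only if $i_a$ is marked, a copy of $T_a$ only if $j_a$ is marked, and a copy of $S_a$ only if $(i_a,j_a)$ is an edge.

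If an element receives $i_a$, then every fact containing it contains $u_a$, and likewise for $j_a$ and $v_a$. Hence **each element carries at most $r$ indices**. By separateness, the copies of $R_a$, $S_a$ and $T_a$ correspond bijectively to the left marks, the edges and the right marks of $G_a$.

Homomorphisms of patterns induce homomorphisms of these instances, and $K[P_1,\dots,P_1]$ is isomorphic to $K$. For a single hinge, we call $K[P_\infty]$ the *cut* of $K$ at that hinge. A hinge of a model of $Q$ is *tight* if the cut is not a model.

**Theorem 4.1.** If $Q$ is unbounded, then for every $N$ some model of $Q$ has $N$ separate tight hinges.

The proof uses two lemmas and two further notions.

First, the *split* of $K$ at a set $X$ of at least two elements outside $C$ replaces the set of facts containing all of $X$ by $|X|$ copies of that set. There is one copy for each $x\in X$. In it, $x$ and the inner elements for $X$ are replaced by fresh elements private to the copy.

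Second, we need to protect hinges already found. For $\Phi\subseteq K$, call the constants and the elements of $\Phi$ *frozen*. An instance $K'$ *lies over* $(K,\Phi)$ if it contains $\Phi$ and has a homomorphism to $K$ that fixes the frozen elements and sends no other element to a frozen one. A frozen element is never inner for a nonempty set of unfrozen elements. Therefore cuts and splits at unfrozen elements preserve lying over $(K,\Phi)$.

Call $(K,\Phi)$ *loose* if no model lying over it has a tight hinge with both pivots unfrozen.

**Lemma 4.1.** Suppose $(K,\Phi)$ is loose and $J$ is a model lying over it. Then the split of $J$ at any set $X$ of at least two unfrozen elements is a model.

**Proof.** We use induction on $|X|$, for all $J$ at once.

*Basis:* $X=\{u,v\}$. We use a second, lexicographic induction, first on the number of middle facts and then on the total number of left and right facts.

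If there is no middle fact, the split is $J$. If there is no left fact, then $J$ maps into the split by sending $u$ and the inner elements to their replacements in the copy for $u$. The case of no right fact is symmetric.

Otherwise choose a hinge $(u,v,R,S,T)$. Its cut is a model, by looseness. Write $F[i,j]$ for the copies of a middle fact $F$ in the cut. The pair $u_1,v_1$ has one middle fact fewer than $u,v$, because $S[1,1]$ is absent. By induction, splitting there gives a model. The elements $z_{11}$, for $z$ inner in $J$, are inner for this pair. Hence the new copy that retains $u_1$ folds onto the facts $F[1,0]$, and the copy that retains $v_1$ folds onto the facts $F[0,1]$. So we may delete all middle facts $F[1,1]$ and still have a model. In the same way we may delete all middle facts $F[0,0]$.

Now $u_1,v_0$ has the original numbers of middle and left facts, and one right fact fewer, since $T$ is absent at $v_0$. By induction we may split there. We may then split at $u_0,v_1$, which has one left fact fewer. The result maps to the split of $J$ at $\{u,v\}$ by forgetting indices and identifying corresponding fresh elements.

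*Induction:* $|X|\ge3$. Choose distinct $u,v\in X$ and split at $\{u,v\}$. In the copy that replaces $v$, let $X'$ be the image of $X\setminus\{u\}$. The facts containing $X'$ are exactly the images, in this copy, of the facts containing $X$. The images of the inner elements for $X$ are inner for $X'$. Split at $X'$, and then at the corresponding image of $X\setminus\{v\}$ in the other copy. By induction the result is a model.

The facts containing $X$ have now been replaced by several copies. Each is associated with some $x\in X$, and its images of $x$ and of the inner elements for $X$ are private to it. Send these private elements to the fresh elements of the copy for $x$ in the split at $X$. Send every other element to the element of $J$ from which it descends. This is a homomorphism into the split at $X$. ∎

**Lemma 4.2.** There is a nondecreasing function $g$, depending only on the input predicates, with the following property. If $K$ is a model and $(K,\Phi)$ is loose, with $m$ frozen elements, then $K$ contains a model with at most $g(m)$ facts.

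**Proof.** For $1\le d\le r$, define $K_d$ as follows. Consider a fact of $K$ whose set of unfrozen elements is $Y$. If $|Y|\le d$, keep the fact. Otherwise, for each $d$-element set $X\subset Y$ and each ordering $y_1,y_2,\dots$ of $Y\setminus X$, take a copy in which $y_i$ is replaced by the element $(X,y_1,\dots,y_i)$. Thus $K_r=K$.

Let $d\ge2$, and let $X$ be a set of $d$ unfrozen elements of $K$. The facts of $K_d$ containing $X$ are those whose original unfrozen elements are exactly $X$. All their other unfrozen elements are inner for $X$. Split at $X$. In the copy for $x$, name the replacement of $x$ as $(X\setminus\{x\},x)$, and the replacement of $(X,y_1,\dots,y_i)$ as $(X\setminus\{x\},x,y_1,\dots,y_i)$. Doing this for each $X$ in turn yields $K_{d-1}$. By Lemma 4.1, $K_1$ is a model.

The unfrozen elements of $K_1$ can be read as sequences of length at most $r$, and they form a forest under the prefix order. The unfrozen elements of any fact form a path starting at a root.

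We prune this forest in the usual way for structures of bounded tree-depth (Nešetřil and Ossona de Mendez, 2006). Working upwards, keep only one of any sibling subtrees that are isomorphic over their ancestors and the frozen elements. Roots count as siblings. Each deletion is a retraction, so it leaves a model. By induction from the deepest level, the sizes and the number of isomorphism types of the remaining subtrees are bounded in terms of $m$. We obtain a model of bounded size that maps to $K$, and its image is the required model. ∎

**Proof of Theorem 4.1.** Put $M=(6r+1)N$. Since $Q$ is unbounded, it has a minimal model $H$ with more than $g(|C|+3rM)$ facts. Every model that maps to $H$ has at least as many facts as $H$, since its image is all of $H$.

Suppose that a model $K$ maps to $H$ and has $i<M$ tight hinges with pairwise distinct pivots. Initially $K=H$ and $i=0$. Let $\Phi$ consist of the facts of these hinges. By Lemma 4.2, $(K,\Phi)$ is not loose. So some model $K'$ lying over it, through a homomorphism $\pi$, has a tight hinge with unfrozen pivots.

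Each old hinge $(u,v,R,S,T)$ is a hinge of $K'$, and we claim that it is still tight. If $\pi(z)$ is inner for $\{u,v\}$ in $K$, then $z$ is inner for $\{u,v\}$ in $K'$, because $u$ and $v$ have unique preimages. Also, each of $R,S,T$ is its own only preimage. Apply $\pi$ to the cut of $K'$, keeping indices when the image is a pivot or an inner element and dropping them otherwise. This is a homomorphism to the cut of $K$. The latter is not a model, so neither is the former.

Repeating this step gives a model with $M$ tight hinges and distinct pivots. Join two hinges if one of the facts of either contains a pivot of the other. The facts of a hinge have at most $3r$ elements, so this graph has at most $3rM$ edges. It therefore has an independent set of size at least $M/(6r+1)=N$. ∎

## 5 Recursion under Independence

Throughout this section the mode is independence, and we omit it from $\Pr$.

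**Theorem 5.1.** Let $Q$ be an unbounded query. For every $k$ and every $\varepsilon\in(0,1/2)$, there are databases $D\equiv_k D'$, with rational probabilities, such that

$$\Pr(Q,D)\le\varepsilon\qquad\text{and}\qquad\Pr(Q,D')\ge1-\varepsilon .$$

We first build indistinguishable patterns with slightly different probabilities, and then use the hinges to amplify the difference. A *random pattern* has fixed vertices and independent random edges and marks. We view it as a structure in the same way as a database.

**Lemma 5.1.** For every $k$, there are two pairs of $\equiv_k$-equivalent random patterns, with $O(k)$ vertices and edges and with rational probabilities, such that:

(i) in the first pair, the probabilities of $\ell=1$ differ;

(ii) in the second pair, the probabilities of $\ell<\infty$ differ by at least $2^{-O(k)}$.

**Proof.** Random cubic graphs are, with probability tending to one, 2-connected and of edge expansion bounded away from zero (Bollobás, 1988; 2001). Take such a graph $B$, on $n=O(k)$ vertices, large enough that the following system over $\mathbb F_2$ is $k$-expanding. Its variables are the edges of $B$, and each vertex gives an equation on its three edges.

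Since $B$ is connected, translations show that the coloured isomorphism type of $X_b$ depends only on the parity of $\sum_j b_j$. Write $X_0$ and $X_1$ for the even and odd types. The odd system has no solution, because the left sides sum to zero. In $X_1$ we may place the single nonzero $b_j$ at any equation we like. Both constructions below are local of span 1, so Lemmas 3.2 and 3.3 give the equivalences.

(i) Put the value vertices on the left and the solution vertices on the right. Make all edges certain, and mark each vertex with probability 1/2. Condition on the number of marked values of each variable.

Suppose some variable $e$ has zero or two marked values. Place the nonzero $b_j$ at an equation containing $e$. Flipping the $e$-coordinate of the solution vertices of $j$ matches $X_0$ with $X_1$, and preserves which right vertices have a marked neighbour. So the conditional probabilities agree.

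Otherwise the unmarked values form a uniformly random assignment $x$. At each equation, all four solution vertices have a marked neighbour, except for the restriction of $x$ if that is a solution. Thus, given $x$, the probability of $\ell\ne1$ is $2^{-4n}2^{\mathrm{sat}(x)}$, where $\mathrm{sat}(x)$ counts the satisfied equations. Now

$$\mathbb E\,2^{\mathrm{sat}(x)}=\mathbb E\prod_j\Bigl(\tfrac32+\tfrac12(-1)^{b_j+\sum_{e\ni j}x_e}\Bigr)=\bigl(\tfrac32\bigr)^n+(-1)^{\sum_jb_j}\bigl(\tfrac12\bigr)^n .$$

The last equality holds because, in a connected graph, only the empty set and the full set of vertices have no boundary. The two probabilities therefore differ.

(ii) Choose distinct variables $e_0,e_1$. Add a vertex $s$ adjacent to both values of $e_0$, and a vertex $t$ adjacent to both values of $e_1$. Give every edge probability $z$. Connection of $s$ and $t$ is the event $\ell<\infty$ of a random pattern: the edges at $s$ become left marks, and each edge at $t$ leads to its own certainly marked right vertex.

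The connection probability is the integer polynomial $\sum_A\chi(A)z^{|A|}$, where $A$ ranges over sets of edges and

$$\chi(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,[A'\text{ connects }s\text{ and }t].$$

If some edge of $A$ lies on no simple $s$–$t$ path within $A$, then $\chi(A)=0$.

Let $W$ be $B$ with every edge subdivided and with pendant edges $se_0$ and $e_1t$ added. Colour each edge of our two graphs by its projection to $W$. Sets missing a pendant colour contribute nothing. If we delete all edges of a colour $(j,e)$, the two graphs become isomorphic, preserving colours, by the flip used in (i). So the sets that miss some colour contribute equally to both polynomials.

The smallest remaining sets have exactly one edge of each colour. Suppose such a set has $\chi(A)\ne0$. Then no vertex other than $s,t$ has degree one in $A$. Since $W$ has maximum degree three, all edges of $A$ meeting a given class of vertices meet the same vertex. Thus $A$ is a copy of $W$ and describes a solution of the system. There are such sets in the even graph and none in the odd graph.

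It remains to check that $\chi(W)\ne0$. Crapo (1967) proved that $\sum_A(-1)^{|A|}\mathrm{rank}(A)\neq0$ for every connected matroid with at least two elements. Apply this to the cycle matroid of the 2-connected graph $W+st$. Pairing each $A\subseteq W$ with $A+st$ shows that the sum is $\pm\chi(W)$.

The difference of the two connection probabilities is therefore a nonzero integer polynomial of degree $d=O(k)$. By Chebyshev's bound, its maximum absolute value on $[0,1]$ is at least $4^{-d}$. Choose a rational $z$ at which it attains at least half of this. ∎

**Lemma 5.2.** Let $K$ be a model with $N$ separate tight hinges. There are a set $I\subseteq\{1,\dots,N\}$ and odd numbers $l_1,\dots,l_N$ such that, whenever $\ell(G_a)\ge l_a$ for all $a$, the instance $K[G_1,\dots,G_N]$ is a model if and only if

$$\ell(G_a)<\infty\ \text{ for all }a\in I,\qquad \ell(G_a)=l_a\ \text{ for all }a\notin I .$$

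**Proof.** If some $\ell(G_a)$ is infinite, the instance maps to the cut at $h_a$ and is not a model. Otherwise, whether it is a model depends only on the vector of lengths. The vectors of odd numbers that give models form a nonempty, downward closed set $\mathcal S$.

Choose a maximal set $I$ such that, for every odd $L$, some member of $\mathcal S$ equals $L$ on all of $I$. Let $\mathcal S_L$ be the set of restrictions of these members to the other coordinates. The sets $\mathcal S_L$ are nonempty and decrease with $L$. They are eventually finite, since otherwise some further coordinate could be added to $I$. Hence they are constant from some odd $L_0$ on.

Put $l_a=L_0$ for $a\in I$, and let $(l_a)_{a\notin I}$ be a maximal member of $\mathcal S_{L_0}$. Its membership in every $\mathcal S_L$ gives the "if" direction. Its maximality gives the "only if" direction. ∎

**Proof of Theorem 5.1.** Take the two pairs of Lemma 5.1, with $rk$ in place of $k$. Say that a pattern from the first pair *succeeds* if $\ell=1$, and that one from the second succeeds if $\ell<\infty$.

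Consider either pair, with failure probabilities $\varphi>\varphi'$. A disjoint union of $m$ independent copies fails with probability $\varphi^m$ or $\varphi'^m$. Put $\lambda=\ln(1/\varepsilon)$, choose $m$ with $(\lambda+1)(\varphi'/\varphi)^m\le\varepsilon$, and let $n=\lceil\lambda\varphi^{-m}\rceil$. The probability that $n$ independent such unions all succeed is

$$(1-\varphi^m)^n\le\varepsilon$$

for the first member of the pair, and at least

$$1-n\varphi'^m\ge1-\varepsilon$$

for the second. Let $n_1$ and $n_2$ be the values of $n$ for the two pairs.

By Theorem 4.1, take a model $K$ with $N=n_1+n_2$ separate tight hinges, and apply Lemma 5.2. Either at least $n_1$ coordinates lie outside $I$, or at least $n_2$ lie in $I$. Select that many coordinates, and use the first or the second pair accordingly.

At each selected coordinate $a$, use the union of $m$ copies, lengthened by $l_a-1$. To lengthen a pattern, attach to each left vertex a private path of $l_a-1$ certain edges, and move its random mark to the far end. At every other coordinate, use the certain pattern $P_{l_a}$.

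Substitute these random patterns into $K$. The random edges and marks correspond bijectively to the uncertain facts, so the result is a database with independent facts. By Lemma 5.2, $Q$ holds exactly when all the selected unions succeed. The two members of the pair therefore give databases $D$ and $D'$ with the stated probabilities.

Unions and lengthening preserve $\equiv_{rk}$. Substitution is a local construction on the labelled disjoint union of the $N$ patterns. Its span is at most $r$, whatever $N$ is, since each element carries at most $r$ indices. Lemma 3.2 gives $D\equiv_kD'$. ∎

Together with Lemma 3.1, this has a direct consequence for calculi that report intervals.

**Corollary 5.1.** Let $Q$ be unbounded. Suppose an extensional program returns, on every database $D$, an interval containing $\Pr(Q,D)$. Then for every $\varepsilon\in(0,1/2)$ there is a database on which its interval contains $[\varepsilon,1-\varepsilon]$.

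### 5.1 Bounded Queries

We check that the hypothesis of Theorem 5.1 cannot be weakened. This complement is assembled from known techniques for DNF formulas: sparsification, as in Gopalan *et al.* (2013), and the one-sided polynomial approximation of Bazzi (2009) and Razborov (2009).

**Proposition 5.1.** If $Q$ is bounded and $\varepsilon>0$, some extensional program $\Pi$ satisfies $\Pr(Q,D)-\varepsilon\le\Pi(D)\le\Pr(Q,D)$ for all $D$.

**Proof.** We may assume that the empty instance is not a model. Let minimal models have at most $w$ facts. On $D$, the query is a monotone DNF $f$ in the indicators $x_F$, whose terms are the minimal models. Write $x^V$ and $p^V$ for products over a set $V$ of facts.

*Step 1: few terms suffice.* For $\lambda\ge2$, choose a maximal family $\mathcal T$ of terms such that

$$\omega(V):=\sum_{T\in\mathcal T,\ T\supseteq V}p^{T\setminus V}\le\lambda^{w-|V|}\qquad\text{whenever }|V|\le w .$$

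Let $f'$ be its disjunction. By maximality, and since no term contains another, every omitted term properly contains a set $V$ with $\omega(V)\ge\lambda^{w-|V|}/2\ge1$. Call such sets *heavy*.

Janson's inequality (Janson, 1990) says that, among sets of independent facts, none is wholly present with probability at most $\exp(-m^2/2\Delta)$. Here $m$ is the expected number of present sets, and $\Delta$ sums the probabilities of joint presence over ordered intersecting pairs, including equal pairs. For a heavy $V$ and the sets $T\setminus V$ with $V\subset T\in\mathcal T$, we have $m=\omega(V)$ and $\Delta\le m2^w\lambda^{w-|V|-1}$. So, given that $V$ is present, $f'$ fails with probability at most $\exp(-\lambda/2^{w+2})$. Also,

$$\sum_{V\text{ heavy}}p^V\le\sum_Vp^V\omega(V)\le2^w\omega(\emptyset)\le(2\lambda)^w .$$

Hence $\Pr(f\ne f')\le\varepsilon/4$ for a suitable $\lambda$ depending only on $w$ and $\varepsilon$.

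*Step 2: low degree suffices.* Expand functions in the orthogonal products $\prod_{F\in V}(x_F-p_F)$. The *weight* of a function $h$ on $V$ is $\hat h(V)^2\sigma^V$, where $\hat h(V)$ is its coefficient and $\sigma_F=p_F(1-p_F)$.

Under the uniform distribution, the total weight above degree $d$ of a DNF of width $w$ is $O(2^{-\Omega(d/w)})$ (Mansour, 1995). A bound $\delta_d$ of the same form holds under every product distribution. To see this, draw two independent samples of each variable and let a uniform bit choose between them. For fixed samples we have a DNF of width at most $w$ in those bits. By orthogonality, the original weight on $V$ is spread evenly, in expectation, over the subsets of $V$. At least half of it therefore lies at degree $|V|/2$ or more.

Order $\mathcal T$ and write $f'=\sum_Tx^Th_T$. Here $h_T$ indicates that no earlier term holds once the variables of $T$ are set to 1. Let $e_T$ be the part of $h_T$ above degree $d$, so that $\mathbb E\,e_T^2\le\delta_d$. Put

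$$e=\sum_Tx^Te_T,\qquad g=f'-e=\sum_Tx^T(h_T-e_T).$$

Since $g$ has degree at most $d+w$, the weight of $e$ above that degree is at most $\delta_d$.

For $|V|\le d+w$, we have $\hat e(V)=\sum_Tp^{T\setminus V}\hat e_T(V\setminus T)$. Grouping terms by $T\cap V$ gives $\sum_Tp^{T\setminus V}\le(d+w+1)^w\lambda^w$. The Cauchy–Schwarz inequality and $\sigma_F\le p_F$ then give

$$\hat e(V)^2\sigma^V\le(d+w+1)^w\lambda^w\sum_Tp^T\,\hat e_T(V\setminus T)^2\sigma^{V\setminus T}.$$

For fixed $T$, each set $V\setminus T$ arises at most $2^w$ times. Summing over $V$ yields

$$\mathbb E\,e^2\le\bigl(1+2^w(d+w+1)^w\lambda^{2w}\bigr)\delta_d .$$

This is at most $\varepsilon/4$ for a suitable $d$ depending only on $w$ and $\varepsilon$. Hence $\mathbb E(f-g)^2\le\varepsilon$.

*Step 3: a program finds the best polynomial.* The polynomial $g$ lies in the span of the monomials $x^V$ for which $V$ is a model with at most $d+w$ facts. Every $h$ in this span satisfies $fh=h$, so

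$$2\,\mathbb E h-\mathbb E h^2=\Pr(Q,D)-\mathbb E(f-h)^2 .$$

The maximum of the left side therefore lies between $\Pr(Q,D)-\varepsilon$ and $\Pr(Q,D)$.

Index these monomials by sequences of $d+w$ facts, allowing repetitions. Let $\beta$ be their vector of expectations and $\Gamma$ their Gram matrix. Then $\Gamma$ is positive semidefinite and $\beta$ lies in its range. Starting from $y=0$, iterate

$$y\ \leftarrow\ y+\frac{\beta-\Gamma y}{1+\mathrm{tr}\,\Gamma}.$$

Diagonalizing $\Gamma$ shows that $2\beta^\top y-y^\top\Gamma y$ converges to the maximum.

Each entry of $\beta$ and $\Gamma$ is determined by boundedly many input probabilities and by the equalities among their arguments and the constants. These equalities also determine whether a sequence is a model. Rules can read them from a predicate defined by $eq(X,X)\leftarrow$. The iteration thus uses only arithmetic and sums over tuples of bounded length. With a stage counter in the confidences to sequence these operations, it is an extensional program. ∎

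Theorem 5.1, Lemma 3.1 and Proposition 5.1 together give the classification.

**Theorem 5.2** (*Zero–half law*). For every query $Q$, we have $\mathrm{err}_{ind}(Q)=0$ if $Q$ is bounded, and $\mathrm{err}_{ind}(Q)=1/2$ otherwise.

## 6 Recursion under Other Modes

One might hope that some weaker form of correlation than $pc$ is enough to make recursive queries approximable. For a mode $\mu$ and $c\in[0,1]$, put

$$\mathrm{all}_\mu(c)=\Pr(U_i\le c\text{ for all }i),\qquad \mathrm{some}_\mu(c)=\Pr(U_i\le c\text{ for some }i),$$

and define

$$e(\mu)=\tfrac12\sup_{c}\bigl(\mathrm{some}_\mu(c)-\mathrm{all}_\mu(c)\bigr).$$

**Theorem 6.1.** Let $\mu$ be any exchangeable mode.

(i) Every Datalog query $Q$ satisfies $\mathrm{err}_\mu(Q)\le e(\mu)$. This bound is achieved by evaluating the rules of $Q$ under positive correlation and applying a fixed function to the result.

(ii) $\mathrm{err}_\mu(Q_{link})=e(\mu)$.

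(iii) $e(\mu)=0$ if and only if $\mu$ is positive correlation.

The small differences amplified in Section 5 do not suffice for (ii). Under a general mode, the facts behave as if they were independent with an unknown probability. We need databases that stay apart over almost the whole range of that probability.

**Lemma 6.1.** For all $k$ and all $\eta,\varepsilon\in(0,1/2)$, there are two families of databases $D(c)$ and $D'(c)$, with the following properties. In each family, a fixed set of facts has probability $c$, and every other fact has a fixed probability 0 or 1. For every $c$, we have $D(c)\equiv_kD'(c)$. Moreover,

$$\Pr\nolimits_{ind}(Q_{link},D(c))\ge1-\varepsilon\quad\text{for all }c\ge\eta,$$

$$\Pr\nolimits_{ind}(Q_{link},D'(c))\le\varepsilon\quad\text{for all }c\le1-\eta .$$

**Proof.** The idea is that random facts give names to the values of a linear system, so that a path can guess a solution by name.

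*The system.* Choose $d$ with $(1-\eta)^d<\eta/4$. There are 3-uniform hypergraphs with no cycles of length at most $6k$ and with an arbitrarily large ratio of edges to vertices (Erdős and Hajnal, 1966). Take one with $n$ vertices and $m>dn$ edges, and use its edges as equations.

A nonempty set of $i\le6k$ equations forms a hyperforest, so it has at least $2i+1$ variables. These have $3i$ occurrences in total, so at least $i+2$ of them occur only once. The system is therefore $k$-expanding, with $\rho=3k$.

Let $q>d^{3m}$ be prime. Say that a right-hand side $b$ is *covered* if we can give each variable a list of at most $d$ values so that each equation, taken on its own, has a solution from the lists. Padding the lists to length $d$ gives at most $q^{dn}$ choices of lists. Each choice covers at most $d^{3m}$ right-hand sides. Since $q^{dn}d^{3m}<q^m$, some right-hand side $b^*$ is not covered.

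*The databases.* Let $L$ be a large integer. For each value vertex $(v,a)$ and each $l\in\{1,\dots,L\}$, create an element $(v,a,l)$ and give the fact $up(v,a,l)$ probability $c$. A *name* is a subset of $\{1,\dots,L\}$ of size $\lceil\eta L/2\rceil$. A name *fits* $(v,a)$ if $up(v,a,l)$ is present for every $l$ in it. For a right-hand side $b$, consider the formula

$$\bigvee_{(N_v)_v}\ \ \bigwedge_j\ \ \bigvee_{\alpha\text{ solves }j}\ \ \bigwedge_{v\text{ in }j}\ \ \bigwedge_{l\in N_v}up(v,\alpha(v),l),$$

where the first disjunction ranges over all ways of giving each variable a name.

Realize this formula as a directed network from $s$ to $t$, using parallel composition for disjunction and series composition for conjunction. Order the conjunctions by fixed orders on the equations, the variables and $\{1,\dots,L\}$. Record the labelled arcs as certain $link$ facts. Then $Q_{link}$ holds exactly when the formula does.

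Each node is a tag together with at most one solution vertex, and each label is a tag together with one value vertex. The arcs are determined by tags, colours, equality and adjacency. This is a local construction of span 1 on $X_b$. Let $D(c)$ and $D'(c)$ be its results for $b=0$ and $b=b^*$. They are equivalent by Lemmas 3.2 and 3.3.

*The probabilities.* Let $L\to\infty$, keeping the system fixed. By monotonicity it suffices to consider $c=\eta$ and $c=1-\eta$.

In $D(\eta)$, with probability tending to one, every vertex $(v,0)$ has a name that fits it. The zero solution then makes the formula true.

In $D'(1-\eta)$, fix $d$ distinct values of one variable. The number of indices $l$ at which all $d$ facts are present is binomial, with mean less than $\eta L/4$. There are only finitely many such sets of values. So, with probability tending to one, no name fits $d$ values of any variable. If the formula were true in that event, the values fitted by the chosen names would form lists covering $b^*$. This is impossible. ∎

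**Proof of Theorem 6.1.** (i) Evaluate the rules of $Q$ with minimum for conjunction and maximum for disjunction, and let $c$ be the limiting value of the goal. Minimum and maximum commute with thresholds, so

$$c=\max_K\ \min_{F\in K}p_F,$$

where $K$ ranges over the models on the domain. If there is no model, then $c=0$, and if the empty instance is a model, then $c=1$. The inequalities below are trivial in these two cases.

If all the variables $U_i$ are at most $c$, then a maximizing model is present. Conversely, every model contains a fact of probability at most $c$. So, if a model is present, then some $U_i$ is at most $c$. Hence

$$\mathrm{all}_\mu(c)\le\Pr\nolimits_\mu(Q,D)\le\mathrm{some}_\mu(c).$$

Returning the midpoint gives error at most $e(\mu)$.

(ii) Fix $c$. The events $U_i\le c$ form an infinite exchangeable sequence. By de Finetti's theorem, there is a random $\theta\in[0,1]$ given which they are independent, each with probability $\theta$. In particular,

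$$\mathrm{all}_\mu(c)=\Pr(\theta=1),\qquad\mathrm{some}_\mu(c)=\Pr(\theta>0).$$

Facts of probability 0 or 1 are almost surely absent or present. Conditioning on $\theta$ in Lemma 6.1 gives

$$\Pr\nolimits_\mu(Q_{link},D(c))\ge(1-\varepsilon)\Pr(\theta\ge\eta),\qquad \Pr\nolimits_\mu(Q_{link},D'(c))\le\varepsilon+\Pr(\theta>1-\eta).$$

A program of width at most $k$ gives the same answer on both databases. Letting $\eta$ and $\varepsilon$ tend to zero shows that its worst-case error is at least $\frac12(\mathrm{some}_\mu(c)-\mathrm{all}_\mu(c))$. Since $c$ and $k$ are arbitrary, (ii) follows from this and (i).

(iii) Under positive correlation, $\mathrm{all}_\mu(c)=\mathrm{some}_\mu(c)=c$. Conversely, if $e(\mu)=0$, then $\Pr(U_i\le c<U_j)=0$ for all $i,j$ and all rational $c$. So the $U_i$ are almost surely equal. ∎

**Example 6.1.** Suppose the facts are positively correlated with probability $\kappa$ and independent otherwise. Then $e(\mu)=(1-\kappa)/2$.

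For a Gaussian copula with any common correlation in $[0,1)$, the variable $\theta$ lies strictly between 0 and 1 whenever $0<c<1$. So $e(\mu)=1/2$. In this family the best error for $Q_{link}$ stays at 1/2 for every correlation below 1, and is 0 at correlation 1. ∎

## 7 Width and Database Size

The databases above can be very large, so a program designed for databases of a given size might need only a few variables. For our two examples we can bound this number from below.

**Theorem 7.1.** There is a constant $\gamma>0$ such that the following holds under independence, for every $\varepsilon\in(0,1/2)$ and all sufficiently large $n$. Suppose an extensional program, which may depend on $n$, has error less than $1/2-\varepsilon$ on all databases with at most $n$ elements. Then its width is:

(i) at least $\gamma\log n$, if the query is $Q_{reach}$;

(ii) at least $n^\gamma$, if the query is $Q_{link}$.

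**Proof.** We use the amplification method of Moore and Shannon (1956) and Valiant (1984). Suppose two networks have connection probabilities that differ by $\delta>0$. Put $\xi=(\sqrt5-1)/2$. Adding one independent arc of suitable probability, in series or in parallel, places the two probabilities on opposite sides of $\xi$, each at distance at least $\delta/8$ from it.

Four independent copies of a network, arranged as two series pairs in parallel, transform its probability by $x\mapsto1-(1-x^2)^2$. This map fixes $\xi$, has derivative greater than $3/2$ there, and drives every other point of $[0,1]$ to 0 or 1. So $\log_{3/2}(1/\delta)+O_\varepsilon(1)$ rounds move the probabilities below $\varepsilon$ and above $1-\varepsilon$. This uses $O_\varepsilon(\delta^{-4})$ copies. Copies are distinguished by tags, so equivalence is preserved.

(i) Use the two graphs in the proof of Lemma 5.1(ii), with $2k$ in place of $k$. Replace each undirected random edge $\{a,b\}$ by a random arc $x\to y$ between new vertices, with certain arcs from $a,b$ to $x$ and from $y$ to $a,b$. This is a local construction of span 2. After amplification we have $\equiv_k$-equivalent databases with $O_\varepsilon(2^{O(k)})$ elements and probabilities at most $\varepsilon$ and at least $1-\varepsilon$. Lemma 3.1 gives (i).

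(ii) It suffices to build $\equiv_k$-equivalent networks of size $k^{O(1)}$ whose probabilities differ by at least $k^{-O(1)}$. Take $X_0$ and $X_1$ from Lemma 5.1, with a sufficiently large constant multiple of $k$ in place of $k$. Let $m=O(k)$ be the number of variables.

For every value vertex and every $l\in\{1,\dots,m\}$, create an $up$ fact of probability 1/2. These facts form $M=m^2$ pairs. At the first $l$ for which exactly one of the two facts of a variable is present, that fact *selects* a value for the variable.

For the moment, allow arcs to test for absence as well as presence. Build a network that visits the equations in a fixed order. At each equation, it scans the pairs to find the three selected values, and has no way forward if one is missing. It then passes through the solution vertex adjacent to the first two values. Adjacency of this vertex to the third value tells whether the equation is satisfied. The network records the parity of the number of violated equations in its tag, and accepts if that parity is even.

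For every assignment, this parity equals $\sum_jb_j$. So the network never accepts on $X_1$. On $X_0$, it accepts whenever every variable has a selected value.

We remove the tests for absence by the slice method of Berkowitz (1982). Replace the test "$F$ is absent" by a network testing "at least $M$ of the other $2M-1$ facts are present". The two tests agree when exactly $M$ facts are present. A counting network visits the pairs in a fixed order, reads zero, one or two present facts from each, and keeps the count in its tag. Finally, use the network for

$$(\text{at least }M+1\text{ present})\ \vee\ \bigl((\text{at least }M\text{ present})\wedge\text{the modified network accepts}\bigr).$$

Arcs that test nothing are labelled by a certain fact. Whenever both facts of a pair are read, we include both orders of reading as parallel paths. Thus no order on the two values of a variable is used. Each node holds a bounded number of vertices of $X_b$ and one of polynomially many tags, so the construction is local, of bounded span and polynomial size.

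The two networks behave differently only when exactly $M$ facts are present. That event has probability at least $1/(2M+1)$. Some variable lacks a selected value with probability at most $m2^{-m}$. The two connection probabilities therefore differ by at least

$$\frac1{2M+1}-m2^{-m}\ \ge\ \frac1{4M}$$

for large $m$. Amplification and Lemma 3.1 give (ii). ∎

## 8 Conclusions

We have determined when truth-functional rules can approximate the probability of derivability. For independent facts, they can do so for a homomorphism-closed query exactly when the query can be written without recursion. Among exchangeable modes, they can do so for all Datalog queries exactly when the mode is positive correlation. Lakshmanan and Sadri singled out this mode for recursive predicates because it ensures termination. Theorem 6.1 gives a separate, semantic reason for its special place, which applies even to programs that are allowed to converge only in the limit.

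These results concern worst-case error and the programs of Definition 3.1. They do not apply to methods that sample worlds, use a built-in order on the data, or carry identifiers of individual facts. Some restriction of this kind is necessary, since sampling approximates every Datalog query over independent facts.

Three questions remain open: (1) whether polylogarithmic width suffices to approximate ordinary reachability under independence, (2) which individual queries are approximable under a given mode other than independence and positive correlation, and (3) which queries have extensional programs for the tight probability bounds under ignorance.
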